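\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{fact}{Fact}
\theoremstyle{plain}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\CM}{\mathtt{CM}}
\newcommand{\kn}{\mathsf{k}}
\newcommand{\LV}{\ensuremath{\mathrm{LIiP}^{\vee}}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\data}{\mathcal{B}}
\newcommand{\gen}[1]{\langle #1\rangle}
\newcommand{\Lit}{\mathrm{Lit}}
\newcommand{\false}{\mathrm{false}}

\begin{document}
\title{Complexity of Disjunctive Intuitionistic Interactive Proofs\\
(Exact Bounds for Linear Messages)}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the cost of making the proof modality of Kramer's Logic of Intuitionistic interactive Proofs (LIiP) distribute over disjunction. We take the communication medium as the only agent, and let it pair messages and compute with data from a free Abelian group of rank $r$, with integers written in binary. LIiP itself is then PSPACE-complete for every $r$. Its extension by the distribution law is \emph{coNEXPTIME-complete} for $r=1$, decidable but \emph{Ackermann-complete} for $r=2$, and \emph{undecidable}, without the finite-model property, for $r\geq3$. More generally, for data from a free module of finite rank at least three over a finitely generated commutative ring, the extension is decidable if and only if the ring is finite. With pairing alone, or with exclusive-or, it is coNEXPTIME-complete when the number of atomic data is part of the input.
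\end{abstract}

\section{Introduction}
\paragraph{Subject matter}
Kramer's logic LIiP \cite{Kra13} extends Intuitionistic Propositional Logic (IL) with atoms that we write $\kn M$, for ``the communication medium $\CM$ knows the message $M$,'' and with a modality that we write $[M]\phi$, for ``$M$ can prove $\phi$ to $\CM$.'' We study the \emph{internalised disjunction property}
\begin{equation}\tag{IDP}
[M](\phi\lor\phi')\to([M]\phi\lor[M]\phi').
\end{equation}
Kramer singles out this schema as the internal form of the disjunction property of IL. He derives it under the hypothesis $\kn M$, and also in the scope of $[M]$ \cite[Theorem~2.40--41]{Kra13}. His decidability result comes with the observation that the complexity depends on the message language, and with a pointer to decision procedures for cryptographic messages \cite[Corollary~7]{Kra13}.

\paragraph{Goal}
We ask how far these results can be strengthened together. Can a logic of interactive proofs have IDP unconditionally and remain decidable whenever message deduction is? We write \LV\ for LIiP plus IDP. We answer the question negatively, and find the exact complexity of \LV\ over free Abelian groups of every finite rank.

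\subsection{Motivation}
Table~\ref{table} displays our main bounds. In every row, deciding whether one message can be computed from another takes polynomial time.

\begin{table}[ht]
\centering
\caption{Complexity of theoremhood (one agent, integers in binary)}\label{table}
\smallskip
\begin{tabular}{|l|c|c|}
\hline
\textbf{data} & \textbf{LIiP} & \textbf{LIiP plus IDP}\\
\hline
$r$ constants, $r$ unary input & PSPACE-complete & coNEXPTIME-complete\\
$\mathbb{F}_2^{\,r}$, $r$ unary input & PSPACE-complete & coNEXPTIME-complete\\
\hline
$\Z$ & PSPACE-complete & coNEXPTIME-complete\\
$\Z^2$ & PSPACE-complete & Ackermann-complete\\
$\Z^r$, $r\geq3$ & PSPACE-complete & $\Sigma^0_1$-complete\\
\hline
\end{tabular}
\end{table}

\subsubsection{Disjunctivity}
In LIiP, $[M]\phi$ is equivalent to $\kn M\to\phi$ (Lemma~\ref{lem:collapse}). Thus IDP has the shape of the Kreisel--Putnam axiom, with a knowledge atom in place of the negated antecedent. It is complete for models in which every state has a \emph{least} extension where $\CM$ knows $M$. Receiving a message then becomes a function on states, and these functions compose as joins do in the lattice of knowledge bases. Our lower bounds exploit the geometry of that lattice.

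\subsubsection{Linear messages}
Symbolic protocol analysis commonly lets the adversary use the algebraic laws of exclusive-or or of an Abelian group, the latter modelling, for example, additive masks \cite{TGD10}. In such theories, deduction is linear algebra over a ring \cite{DLLT08}. The ring is $\mathbb{F}_2$ for exclusive-or, $\Z$ for Abelian groups, and $\mathbb{F}_2[h]$ or $\Z[h]$ in the presence of a homomorphism $h$. The data built from $r$ atomic secrets form a free module of rank $r$.

\subsection{Contribution}
We contribute the following, always with $\CM$ as the only agent.
\begin{enumerate}
\item We prove the bounds of Table~\ref{table} (Proposition~\ref{prop:pspace} and Theorems~\ref{thm:groups} and~\ref{thm:rings}). The lower bounds in its last column hold for every extension of \LV\ that is sound for the lattice of knowledge bases.
\item For a finitely generated commutative ring $R$ and $r\geq3$, we prove that \LV\ over $R^r$ is decidable if and only if $R$ is finite (Theorem~\ref{thm:rings}).
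\item We prove that \LV\ over $\Z^r$ has the finite-model property if and only if $r\leq2$. For $r=2$, the length of a shortest description of a counter-model has no primitive recursive bound (Corollary~\ref{cor:fmp}).
\end{enumerate}
Along the way, we confirm that IDP is not derivable in LIiP. The same counter-model refutes the law PS4 listed in \cite[Theorem~2.44]{Kra13} (Proposition~\ref{prop:fork}). Adding PS4 as well leaves the last column of Table~\ref{table} unchanged (Remark~\ref{rem:ps4}).

\subsection{Roadmap}
Sections~\ref{sec:syn} and~\ref{sec:sem} define the two logics and prove everything that we need about their models. Section~\ref{sec:alg} states the main theorems. It then proves the lower bounds through a common constraint problem, and the upper bounds through a common selection procedure. The routine PSPACE bound for LIiP is in the appendix.

\section{LIiP with the internalised disjunction property}
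\subsection{Syntactically}\label{sec:syn}
Throughout, $R$ is a finitely generated commutative ring with $1\neq0$. We instantiate the application-specific data that \cite{Kra13} leaves open.

\begin{definition}[Language]
A \emph{message theory} consists of a set $\data$ of \emph{data} and a lattice $L$ of subsets of $\data$, the \emph{knowledge bases}. We consider two kinds:
\begin{itemize}
\item \emph{pure pairing}, where $\data$ is a set of $r$ constants and $L$ is its power set;
\item the \emph{linear theory} $R^r$, where $\data=R^r$ and $L$ is the lattice of submodules.
\end{itemize}
We write $+$ for the join of $L$ and $\mathbf{0}$ for its least element. Messages and formulas are given by
\begin{align*}
M&::=\CM\mid B\mid(M,M)\qquad(B\in\data),\\
\phi&::=P\mid\kn M\mid\bot\mid\phi\land\phi\mid\phi\lor\phi\mid\phi\to\phi\mid[M]\phi,
\end{align*}
where $P$ is a propositional variable, and $\neg\phi$ abbreviates $\phi\to\bot$. We write $\gen{M}$ for the least knowledge base containing the data that occur in $M$.
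\end{definition}
\noindent
In \cite{Kra13}, $\kn M$ and $[M]\phi$ are written $\CM\,\kn\,M$ and $M\pm_{\CM}\phi$.

\begin{definition}[Axioms and rules]
LIiP has the axioms of IL and the following schemas:
\begin{itemize}
\item $\kn\CM$ and $(\kn M\land\kn M')\leftrightarrow\kn(M,M')$;
\item in a linear theory, $\kn0$, $(\kn B\land\kn B')\to\kn(B+B')$, and $\kn B\to\kn(cB)$ for $c\in R$;
\item $[M]\kn M$\quad(self-knowledge);
\item $[M](\phi\to\phi')\to([M]\phi\to[M]\phi')$\quad(K);
\item $[M]\phi\to(\kn M\to\phi)$\quad(ET);
\item $[M]\phi\to\neg\neg(\kn M\land\phi)$\quad(ID);
\item $\phi\to[M]\phi$\quad(MM).
\end{itemize}
The first two items are the \emph{term axioms}. The rules are \emph{modus ponens} and EA: from $\kn M\to\kn M'$ infer $[M']\phi\to[M]\phi$. The logic \LV\ has in addition the schema IDP.
\end{definition}

The next lemma contains \cite[Theorem~2.11]{Kra13} and a local form of \cite[Theorem~2.27]{Kra13}.
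\begin{lemma}\label{lem:collapse}
LIiP proves $\neg\neg\kn M$ and $[M]\phi\leftrightarrow(\kn M\to\phi)$.
\end{lemma}
\begin{proof}
The first formula follows from self-knowledge and ID. One direction of the second is ET. For the other, $\kn M\to\phi$ implies $[M](\kn M\to\phi)$ by MM, and hence $[M]\phi$ by K and self-knowledge.
\end{proof}

Since $R$ is Noetherian, every $X\in L$ is of the form $\gen{M}$. The term axioms prove $\kn M\to\kn M'$ whenever $\gen{M'}\subseteq\gen{M}$. We may therefore write $\kn X$ and $[X]\phi$, representing $X$ by a tuple of generators.

\subsection{Semantically}\label{sec:sem}
\begin{definition}[Models]
A \emph{model} consists of an intuitionistic Kripke model on a poset $(W,\leq)$ and a monotone map $K:W\to L$ such that every state has an extension $v$ with $K(v)=\data$. We put
\begin{align*}
w\models\kn M&\quad\text{iff}\quad\gen{M}\subseteq K(w),\\
w\models[M]\phi&\quad\text{iff}\quad v\models\phi\text{ for all $v\geq w$ with $\gen{M}\subseteq K(v)$.}
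\end{align*}
The model is \emph{disjunctive} if, for all $w\in W$ and $X\in L$, the set of $v\geq w$ with $X\subseteq K(v)$ has a least element. We denote this element by $wX$. A \emph{lattice model} is a model on $(L,\subseteq)$ in which $K$ is the identity.
\end{definition}
\noindent
The clause for $[M]$ follows \cite[Fact~1.2]{Kra13}. Lattice models describe the situation in which facts depend only on what $\CM$ knows. They are disjunctive, with $wX=w+X$. The following is immediate from the definition and the persistence of truth.

\begin{fact}\label{fact:action}
In a disjunctive model, $wX$ is monotone in both arguments, $(wX)Y=w(X+Y)$, and $wX=w$ if $X\subseteq K(w)$. Moreover, $w\models[X]\phi$ if and only if $wX\models\phi$.
\end{fact}

\begin{proposition}[Adequacy]\label{prop:adequacy}
LIiP is sound and complete for models, and \LV\ is sound and complete for disjunctive models.
\end{proposition}
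\begin{proof}
Every model validates $\neg\neg\kn M$ and interprets $[M]\phi$ as $\kn M\to\phi$. The modal axioms of LIiP and the rule EA follow from this in IL. The term axioms hold because $K(w)\in L$, and IDP holds in disjunctive models by Fact~\ref{fact:action}.

For completeness, order the consistent prime theories of the logic by inclusion, and put $K(w)=\{B\mid\kn B\in w\}$. By the term axioms, $K(w)\in L$, and $\kn M\in w$ if and only if $\gen{M}\subseteq K(w)$. The Truth Lemma is proved as for IL, the modal case reducing to that of implication by Lemma~\ref{lem:collapse}. The theorem $\neg\neg\kn\data$ supplies the required extensions. Every non-theorem is omitted by some prime theory.

In the case of \LV, consider $\{\phi\mid(\kn X\to\phi)\in w\}$. This is the least theory containing $w$ and $\kn X$. It is consistent because $\neg\neg\kn X\in w$, and it is prime by IDP. So it is the required state $wX$.
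\end{proof}

The law PS4 of \cite[Theorem~2.44]{Kra13} reads
\[
\neg\neg(\kn M\land(\phi\lor\phi'))\leftrightarrow\bigl(\neg\neg(\kn M\land\phi)\lor\neg\neg(\kn M\land\phi')\bigr).
\]
\begin{proposition}\label{prop:fork}
If $\mathbf{0}\neq\data$, then neither IDP nor PS4 is derivable in LIiP.
\end{proposition}
\begin{proof}
Take a root with knowledge base $\mathbf{0}$ below two incomparable states with knowledge base $\data$. Let $P$ hold only at the first of them and $P'$ only at the second. For $\gen{M}=\data$, $\phi=P$, and $\phi'=P'$, both laws fail at the root.
\end{proof}
\noindent
The derivation of PS4 in \cite{Kra13} distributes $\neg\neg$ over $\lor$ in its third line, which IL does not allow.

\begin{proposition}[Complexity of LIiP]\label{prop:pspace}
If the relation $\gen{M}\subseteq\gen{M'}$ is in PSPACE, then LIiP is PSPACE-complete.
\end{proposition}
\begin{proof}
See Appendix~\ref{app}.
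\end{proof}
\noindent
The hypothesis holds in every row of Table~\ref{table}; for $\Z^r$, see \cite{KB79}.

\subsection{Algorithmically}\label{sec:alg}
Let $F_\omega$ be the Ackermann function. The class Ackermann consists of the problems decidable in time $F_\omega(\rho(n))$ for some primitive recursive $\rho$, and hardness for it is under primitive recursive reductions \cite{Sch16}. Integers in formulas are written in binary.

\begin{theorem}[Abelian groups]\label{thm:groups}
Theoremhood in \LV\ over $\Z^r$ is
\begin{enumerate}
\item coNEXPTIME-complete for $r=1$;
\item Ackermann-complete for $r=2$;
\item $\Sigma^0_1$-complete for every $r\geq3$.
\end{enumerate}
\end{theorem}
\noindent
For $r=0$ every model is disjunctive, so \LV\ equals LIiP and is PSPACE-complete.

\begin{theorem}[Other message theories]\label{thm:rings}\
\begin{enumerate}
\item Over pure pairing, and over $R^r$ for a fixed finite $R$, theoremhood in \LV\ is coNEXPTIME-complete when $r$ is part of the input in unary.
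\item Over $R^r$ with $R$ infinite and $r\geq3$, it is $\Sigma^0_1$-complete.
\end{enumerate}
\end{theorem}

\subsubsection{Lower bounds}
\begin{definition}[Specifications]
A \emph{specification} consists of finitely many unary predicate symbols, \emph{facts} $D(A)$, and \emph{rules}
\[
G\land\bigwedge_i D_i(X+A_i)\ \Rightarrow\ \bigvee_j E_j(X+A'_j).
\]
Here $X$ is a variable, and the \emph{guard} $G$ is a combination by $\land$ and $\lor$ of conditions $C\subseteq X+C'$. The parameters $A,A_i,A'_j,C,C'$ are knowledge bases given by generators. We omit summands $\mathbf{0}$ and trivially true guards, and write $\false$ for the empty disjunction. A \emph{solution} interprets the predicates by \emph{downward closed} subsets of $L$ such that the facts hold and the rules hold for all $X\in L$.
\end{definition}

\begin{lemma}[Translation]\label{lem:spec}
From a specification one can compute in polynomial time a formula $\phi$ such that:
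\begin{enumerate}
\item if the specification is solvable, then $\phi$ fails in a lattice model;
\item if it is not solvable, then $\phi$ is a theorem of \LV.
\end{enumerate}
\end{lemma}
\begin{proof}
Take a variable $P_D$ for each predicate $D$; it will express the complement of $D$. Obtain $G^*$ from $G$ by replacing each condition $C\subseteq X+C'$ with $[C']\kn C$. Let $\phi$ be
\[
\bigwedge_{\text{rules}}\Bigl(\bigl(G^*\land\bigwedge_j[A'_j]P_{E_j}\bigr)\to\bigvee_i[A_i]P_{D_i}\Bigr)\ \to\bigvee_{\text{facts }D(A)}[A]P_D .
\]
For 1, interpret $P_D$ by $L\setminus D$. Each conjunct of the antecedent expresses a rule in contrapositive form. So the antecedent holds at $\mathbf{0}$, whereas every disjunct of the consequent fails there.

For 2, suppose that $\phi$ is not a theorem. Then some state $w$ of a disjunctive model satisfies the antecedent but not the consequent. Define $D(X)$ to hold if and only if $wX\not\models P_D$. These sets are downward closed and satisfy the facts. Suppose that, in some rule, the guard holds at $X$ and every $E_j(X+A'_j)$ fails. By Fact~\ref{fact:action} and the positivity of $G$, the state $wX$ satisfies $G^*$ and every $[A'_j]P_{E_j}$. It therefore satisfies some $[A_i]P_{D_i}$, so $D_i(X+A_i)$ fails. Thus we have a solution.
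\end{proof}

Consequently, unsolvability reduces to membership in \emph{any} set of formulas that contains \LV\ and is valid in all lattice models.

\paragraph{Boolean sublattices}
A dependency-quantified Boolean formula has universal variables $x_1,\dots,x_k$, where $k\geq1$, existential variables $y_j$ with dependency sets $Z_j\subseteq\{x_1,\dots,x_k\}$, and a matrix in conjunctive normal form. It is true if there are Boolean functions $f_j$, depending only on $Z_j$, such that putting $y_j=f_j(\sigma)$ satisfies the matrix under every assignment $\sigma$ to the $x_i$. Deciding truth is NEXPTIME-complete \cite{PRA01}.

\begin{lemma}\label{lem:one}
Solvability is NEXPTIME-hard over $\Z$, and also in the cases of Theorem~\ref{thm:rings}.1.
\end{lemma}
\begin{proof}
Let $\Lit$ be the set of the $2k$ universal literals. We use a lattice embedding $\iota:2^{\Lit}\to L$. Over $\Z$, index the first $2k$ primes by $\Lit$ and put $\iota(A)=(\prod_{l\notin A}p_l)\Z$. In the other cases, take $r=2k$ and let $\iota(A)$ be generated by the constants or unit vectors indexed by $A$.

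Identify an assignment with its set of true literals. Let $O_j$ consist of both literals of every universal variable outside $Z_j$. For a clause $C$, let $\bar C$ consist of the complements of its universal literals. The facts are $E_i(\iota(\Lit\setminus\{l\}))$ for $l\in\{x_i,\neg x_i\}$. There is one rule for each clause $C$ and one for each $j$:
\begin{gather}
\iota(\bar C)\subseteq X\land\bigwedge_iE_i(X)\Rightarrow\bigvee_{(j,b)}D_{j,b}(X+\iota(O_j)),\label{r:clause}\\
\bigwedge_i\bigl(\iota(\{x_i\})\subseteq X\lor\iota(\{\neg x_i\})\subseteq X\bigr)\land D_{j,0}(X)\land D_{j,1}(X)\Rightarrow\false.\label{r:excl}
\end{gather}
The disjunction in \eqref{r:clause} ranges over $(j,1)$ with $y_j\in C$ and $(j,0)$ with $\neg y_j\in C$.

Suppose that suitable functions $f_j$ exist. Let $E_i$ be the downward closure of its two facts. Let $D_{j,b}$ be the downward closure of $\{\iota(\sigma\cup O_j)\mid f_j(\sigma)=b\}$. The premise of \eqref{r:clause} gives $\iota(\bar C)\subseteq X\subseteq\iota(\sigma)$ for some assignment $\sigma$. So $\sigma$ falsifies the universal literals of $C$. Some existential literal of $C$ is then true, and it yields the conclusion. The premise of \eqref{r:excl} would give $X\subseteq\iota((\sigma\cap\sigma')\cup O_j)$ with $f_j(\sigma)\neq f_j(\sigma')$. By the guard, $\sigma$ and $\sigma'$ would agree on $Z_j$, which is impossible.

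Conversely, given a solution, put $f_j(\sigma)=1$ if and only if $D_{j,1}(\iota(\sigma\cup O_j))$. This depends only on $Z_j$. By \eqref{r:excl}, $D_{j,0}(\iota(\sigma\cup O_j))$ implies $f_j(\sigma)=0$. Rule \eqref{r:clause} at $X=\iota(\sigma)$ now shows that every clause is satisfied.
\end{proof}

\paragraph{Rank two}
A lossy counter machine has finitely many locations, counters, and instructions. An instruction increments a counter, decrements it, or tests it for zero. In addition, counters may decrease at any time. Deciding whether a location $q_f$ is reachable from a location $q_0$, with all counters initially zero, is Ackermann-hard \cite{Urq99,Sch10}; see \cite[Section~3.2]{Sch16}.

\begin{lemma}\label{lem:two}
Unsolvability over $\Z^2$ is Ackermann-hard.
\end{lemma}
\begin{proof}
Name the counters by the first primes. An integer $t\geq1$ codes the valuation that gives counter $p$ the exponent of $p$ in $t$. An instruction from $q$ to $q'$ on counter $p$ then allows the steps $(q,at)\to(q',bt)$, where $(a,b)$ is
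\begin{itemize}
\item $(1,p)$ for an increment;
\item $(p,1)$ for a decrement;
\item $(1,1)$ for a zero test, in which case we require $p\nmid t$.
\end{itemize}
Call a set $I$ of pairs $(q,t)$ a \emph{barrier} if it contains $(q_f,1)$, omits $(q_0,1)$, and is closed under taking such steps backwards and under replacing $t$ by a positive multiple. If $q_f$ is unreachable, then the codes of the configurations from which it can be reached form a barrier. If $q_f$ is reachable, then backward induction along a run shows that there is no barrier.

For $t\geq0$, put $A_t=t\Z\times\Z$ and $A'_t=\Z\times t\Z$. The subgroups of $\Z(a,b)$ are the groups $X=\Z(at,bt)$ with $t\geq0$, and they satisfy
\begin{equation}\label{eq:proj}
X+A_0=A_{at},\qquad X+A'_0=A'_{bt}.
\end{equation}
Take the fact $D_{q_f}(\Z^2)$, and the facts $E_{a,b}(\Z(a,b))$ for $(1,1)$ and for all pairs $(a,b)$ used by instructions. Take the following rules, with \eqref{r:copy} for each location and \eqref{r:step} for each instruction:
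\begin{align}
E_{1,1}(X)\land D_q(X+A_0)&\Rightarrow D'_q(X+A'_0),\label{r:copy}\\
G\land E_{a,b}(X)\land D'_{q'}(X+A'_0)&\Rightarrow D_q(X+A_0),\label{r:step}\\
D_{q_0}(X+\Z^2)&\Rightarrow\false.\label{r:init}
\end{align}
The guard $G$ is $\Z^2\subseteq X+A_p$ for a zero test on $p$, and is trivial otherwise. At $X=\Z(t,t)$, this guard says exactly that $p\nmid t$.

Given a solution, put $I=\{(q,t)\mid t\geq1\text{ and }D_q(A_t)\}$. This set contains $(q_f,1)$, and it omits $(q_0,1)$ by \eqref{r:init}. It is closed under multiples because $D_q$ is downward closed. Suppose that $(q,at)\to(q',bt)$ is a step and that $(q',bt)\in I$. Rule \eqref{r:copy} at $\Z(bt,bt)$ gives $D'_{q'}(A'_{bt})$. Rule \eqref{r:step} at $\Z(at,bt)$ then gives $D_q(A_{at})$. So $I$ is a barrier.

Conversely, given a barrier $I$, let $E_{a,b}$ be the downward closure of its fact. Let $D_q$ be the downward closure of $\{A_t\mid t=0\text{ or }(q,t)\in I\}$, and define $D'_q$ likewise from the $A'_t$. Since $I$ is closed under multiples, each of $D_q(A_t)$ and $D'_q(A'_t)$ holds exactly when $t=0$ or $(q,t)\in I$. By \eqref{eq:proj}, all facts and rules hold.
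\end{proof}

\paragraph{Rank three}
The groups $A_t$ are ordered by divisibility, which is why the counters above are lossy. In rank three we can represent numbers by pairwise incomparable planes. We reduce from the origin-constrained tiling problem, which is $\Pi^0_1$-complete (see \cite{BGG97}). Given a finite set $T$, a tile $\tau_0\in T$, and two binary relations on $T$, it asks for a map $\N^2\to T$ with $\tau_0$ at the origin such that horizontal neighbours satisfy the first relation and vertical neighbours the second.

\begin{lemma}\label{lem:three}
If $R$ is infinite and $r\geq3$, then solvability over $R^r$ is $\Pi^0_1$-hard.
\end{lemma}
\begin{proof}
We first find $\alpha,\beta\in R$ such that the products $\alpha^i\beta^j$ are pairwise distinct. Being Noetherian, $R$ has a finite filtration with quotients of the form $R/\mathfrak p$, with $\mathfrak p$ prime. One of these domains is infinite. If it has characteristic zero, take $\alpha=2$ and $\beta=3$. Otherwise, being finitely generated, it has an element transcendental over its prime field. Take a preimage $\alpha$ of that element and $\beta=\alpha+1$.

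Identify $\N^2$ with $Q=\{\alpha^i\beta^j\mid i,j\in\N\}$, and call the two tile relations $T_\alpha$ and $T_\beta$. A tiling is then a map $f:Q\to T$ with $f(1)=\tau_0$ and $(f(t),f(ct))\in T_c$ for $c\in\{\alpha,\beta\}$.

We work in the submodule $R^3$ of the first three coordinates $(x,y,z)$. Let $U$, $Y$, and $V$ be its planes $x=0$, $y=0$, and $z=0$. For $t\in Q$ and $c\in\{1,\alpha,\beta\}$, put
\begin{gather*}
u_t=(0,1,t),\qquad v_t=(t,1,0),\qquad e_c=(c,0,-1),\\
H_{c,t}=\{(x,y,z)\mid x+cz=cty\}.
\end{gather*}
Every $(x,y,z)\in H_{c,t}$ equals $yv_{ct}-ze_c$, and $v_{ct}=u_t+te_c$. Hence
\begin{equation}\label{eq:planes}
\begin{gathered}
H_{c,t}=Ru_t+Re_c=Rv_{ct}+Re_c,\\
U\cap H_{1,t}=Ru_t,\qquad V\cap H_{c,t}=Rv_{ct}.
\end{gathered}
\end{equation}
Take the facts $E_U(U)$, $E_V(V)$, and $D_{1,\tau_0}(H_{1,1})$. For $c\in\{\alpha,\beta\}$ and $\tau\in T$, take the rules
\begin{align}
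E_U(X)\land D_{1,\tau}(X)&\Rightarrow D_{c,\tau}(X+Re_c),\label{r:a}\\
E_V(X)\land D_{c,\tau}(X)&\Rightarrow\bigvee_{(\tau,\tau')\in T_c}D_{1,\tau'}(X+Re_1),\label{r:b}\\
R^3\subseteq X+Y\land D_{1,\tau}(X)\land D_{1,\tau'}(X)&\Rightarrow\false\qquad(\tau'\neq\tau).\label{r:c}
\end{align}

Given a tiling $f$, let $E_U$ and $E_V$ be the downward closures of their facts. For $c\in\{1,\alpha,\beta\}$, let $D_{c,\tau}$ be the downward closure of $\{H_{c,t}\mid f(t)=\tau\}$. We check the rules using \eqref{eq:planes}.
\begin{itemize}
\item The premise of \eqref{r:a} gives $X\subseteq Ru_t$ with $f(t)=\tau$. Then $X+Re_c\subseteq H_{c,t}$.
\item The premise of \eqref{r:b} gives $X\subseteq Rv_{ct}$ with $f(t)=\tau$. Then $X+Re_1\subseteq H_{1,ct}$, and we take $\tau'=f(ct)$.
\item The guard of \eqref{r:c} gives a vector in $X$ with $y=1$. This vector can lie in $H_{1,t}$ only for $t=x+z$. So the premise never holds.
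\end{itemize}

Conversely, take a solution and suppose that $D_{1,\tau}(H_{1,t})$. By downward closure, \eqref{r:a} applies at $Ru_t$ and gives $D_{c,\tau}(H_{c,t})$. Then \eqref{r:b} applies at $Rv_{ct}$ and gives $D_{1,\tau'}(H_{1,ct})$ for some $\tau'$ with $(\tau,\tau')\in T_c$. By induction from the third fact, every $t\in Q$ has a tile $\tau$ with $D_{1,\tau}(H_{1,t})$. This tile is unique by \eqref{r:c}, because $H_{1,t}+Y=R^3$. So these tiles form a tiling.
\end{proof}

\subsubsection{Upper bounds}
Let $\phi$ fail at a state $w_0$ of a disjunctive model. By Lemma~\ref{lem:collapse}, we may assume that $\phi$ contains no modality. Let $\Sigma$ be its set of subformulas and let $n=|\Sigma|$. Fix a sublattice $S$ of $L$ that contains $\mathbf{0}$, $\data$, and every $\gen{M}$ with $\kn M\in\Sigma$. For a state $w$, put
\[
\kappa(w)=\sum\{\gen{M}\mid\kn M\in\Sigma\text{ and }w\models\kn M\}\in S.
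\]
The map $\kappa$ is monotone, and $\kappa(w)\subseteq K(w)$.

\begin{definition}[Selection]
We grow a tree whose nodes $0,1,2,\dots$ are numbered in order of creation. Node $s$ carries a state $w_s$ and a knowledge base $J_s\in S$. The root carries $w_0$ and $J_0=\kappa(w_0)$. At each stage, let $\mathcal C$ consist of $\data$ and all intersections of the current $J_s$.

A \emph{defect} consists of a node $s$, some $H\in\mathcal C$, and some $\psi\to\chi\in\Sigma$ such that
\begin{itemize}
\item $w_sH$ satisfies neither $\psi$ nor $\psi\to\chi$, and
\item no child of $s$ has a label $(H',\psi\to\chi)$ with $H'\supseteq H$.
\end{itemize}
While there is a defect, we pick one and give $s$ a new child $s'$ with the label $(H,\psi\to\chi)$. We choose $w_{s'}\geq w_sH$ satisfying $\psi$ but not $\chi$, and put $H_{s'}=H$ and $J_{s'}=H+\kappa(w_{s'})$.
\end{definition}

A child's state satisfies strictly more formulas of $\Sigma$ than its parent's state. This gives the first of the following properties, and the others hold by construction.
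\begin{enumerate}
\item[(T1)] The tree has depth at most $n$.
\item[(T2)] If $s<s'$ are siblings labelled with the same implication, then $H_s\not\supseteq H_{s'}$.
\item[(T3)] Every node satisfies $\kappa(w_s)\subseteq J_s\subseteq K(w_s)$, so that $w_sJ_s=w_s$.
\end{enumerate}

\begin{lemma}[Finite counter-models]\label{lem:select}
If the selection stops with $b$ nodes, then $\phi$ fails in a disjunctive model with at most $b\,|\mathcal C|$ states, all of whose knowledge bases lie in $\mathcal C$.
\end{lemma}
\begin{proof}
Give the set
\[
W'=\{(w_s,H)\mid s\text{ is a node, }H\in\mathcal C,\text{ and }\kappa(w_sH)\subseteq H\}
\]
the product order. Let the knowledge base of $(w,H)$ be $H$. Let a variable hold at $(w,H)$ if and only if it holds at $wH$. The set $W'$ contains every $(w_s,\data)$, so this is a model. By (T3), it also contains every $(w_s,J_s)$.

To prove disjunctivity, take $(w,H)\in W'$ and any $X\in L$, not necessarily in $S$. Let $H^*\in\mathcal C$ be the intersection of all $H'\supseteq H+X$ with $(w,H')\in W'$. Each such $H'$ satisfies $\kappa(wH^*)\subseteq\kappa(wH')\subseteq H'$, so $(w,H^*)\in W'$. Now let $(v,H')\in W'$ be any extension of $(w,H)$ with $X\subseteq H'$. Then $\kappa(wH')\subseteq\kappa(vH')\subseteq H'$, so $(w,H')\in W'$ and $H^*\subseteq H'$. Hence $(w,H^*)$ is the least such extension.

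We show by induction that $(w,H)$ and $wH$ satisfy the same formulas of $\Sigma$. For $\kn M$, this follows from $\kappa(wH)\subseteq H\subseteq K(wH)$. The cases of variables, $\bot$, $\land$, and $\lor$ are immediate. If $wH\models\psi\to\chi$, then $(w,H)\models\psi\to\chi$, because $(v,H')\mapsto vH'$ is monotone.

Suppose instead that $wH\not\models\psi\to\chi$, where $w=w_s$. If $wH\models\psi$, then $wH\not\models\chi$, so $(w,H)$ itself refutes the implication. Otherwise, as no defect remains, $s$ has a child $s'$ labelled with this implication such that $H\subseteq H_{s'}\subseteq J_{s'}$. Then $(w_{s'},J_{s'})$ extends $(w,H)$. By (T3) and the induction hypothesis, it satisfies $\psi$ but not $\chi$.

In particular, $\phi$ fails at $(w_0,J_0)$.
\end{proof}

\begin{fact}\label{fact:check}
To check that a finite model is disjunctive, it suffices to test those $X$ that are intersections of values of $K$. Indeed, any $X$ is contained in the same values of $K$ as the least such intersection above it.
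\end{fact}

\begin{lemma}\label{lem:nexp}
Non-theoremhood in \LV\ is in NEXPTIME over $\Z$, and also in the cases of Theorem~\ref{thm:rings}.1.
\end{lemma}
\begin{proof}
Over $\Z$, let $S$ consist of $\mathbf{0}$ and the groups $d\Z$ such that $d$ divides the product of the non-zero integers in $\phi$. In the other cases, let $S=L$. Here $|L|=2^{O(r^2)}$, since a submodule of $R^r$ is generated by at most $r\log_2|R|$ vectors. So $|S|$ is always at most exponential in a polynomial of the input length.

By (T2), a node has at most $n|S|$ children. By (T1), the selection stops with at most $(n|S|+1)^n$ nodes. We can therefore guess the model of Lemma~\ref{lem:select} and verify it in exponential time, testing disjunctivity for all $X\in S$.
\end{proof}

Over $\Z^2$ a finite $S$ need not exist, so termination needs another argument. Choose pairwise non-parallel primitive vectors $g_1,\dots,g_m$, including $(1,0)$ and $(0,1)$, such that every non-zero vector in $\phi$ has the form $cg_i$ with $c\in\Z$. Let $N$ be the product of $2$, all these $|c|$, and all $|\det(g_i,g_j)|$ with $i<j$. For $e\geq1$, put
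\[
S_e=\Bigl\{\sum_{i=1}^m\Z c_ig_i\Bigm|\text{each $c_i$ is $0$ or a positive divisor of $N^e$}\Bigr\}.
\]
These sets increase with $e$, and each is closed under $+$. The set $S_1$ contains $\mathbf{0}$, $\Z^2$, and every $\gen{M}$ with $\kn M\in\Sigma$. The next lemma shows that $\bigcup_eS_e$ is a sublattice. Locally at a prime, it reflects the fact that lattices spanned by vectors on given lines form a subtree of the Bruhat--Tits tree (a \emph{membrane} in the sense of \cite{KT06}). We give a direct proof.

\begin{lemma}[Intersections]\label{lem:meet}
The intersection of finitely many members of $S_e$ belongs to $S_{3e}$.
\end{lemma}
\begin{proof}
Let $Z$ be the intersection, and put $Z'=\sum_i(Z\cap\Z g_i)$.

First we show that $Z'\in S_{3e}$. Let $X=\sum_i\Z c_ig_i\in S_e$. If at most one $c_i$ is non-zero, then $X\cap\Z g_i=\Z c_ig_i$ for all $i$. If $c_i,c_j\neq0$ with $i\neq j$, then the index of $X$ divides $c_ic_j\det(g_i,g_j)$, and so $N^{3e}\Z^2\subseteq X$. Hence each $Z\cap\Z g_i$ is zero or contains $N^{3e}g_i$, as required.

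It remains to show that every $x\in Z$ lies in $Z'$. This is clear if $x$ lies on a line $\Q g_i$, so suppose that it does not. A \emph{splitting} is a pair $(a,b)\in\Q g_i\times\Q g_j$ with $i\neq j$ and $a+b=x$. There are finitely many splittings, at least one, and each has $\det(a,b)\neq0$.

Fix a prime $p$, and let $O$ be the ring of rationals with denominator prime to $p$. Choose a splitting $(a,b)$ whose determinant has the largest $p$-adic valuation, and put $\Lambda=Oa+Ob$.

Let $X$ be one of the groups being intersected. Since $x\in X\setminus p\Lambda$, some generator $c_lg_l$ of $X$ lies outside $p\Lambda$. Multiply it by the least power $p^f$, with $f\geq0$, that brings it into $\Lambda$. We obtain a vector
\[
y=\lambda a+\mu b\in X\cap\Q g_l
\]
with $\lambda,\mu\in O$ not both in $pO$. Suppose that $\mu-\lambda\in pO$. Then $\lambda$ is a unit, so $y$ is not parallel to $b$, and
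\[
\bigl(\lambda^{-1}y,\ (1-\mu/\lambda)b\bigr)
\]
is a splitting. Its determinant is $(1-\mu/\lambda)\det(a,b)$, which contradicts the choice of $(a,b)$. So $\mu-\lambda$ is a unit, and $x,y$ is an $O$-basis of $\Lambda$. Hence $da,db\in X$ for some integer $d$ prime to $p$.

Take one such $d$ for all the groups $X$. Then $da$ and $db$ lie in $Z$ and on the given lines, so $dx\in Z'$. Thus the ideal $\{d\in\Z\mid dx\in Z'\}$ is contained in no $p\Z$, and $x\in Z'$.
\end{proof}

A sequence $x_0,x_1,\dots$ in $\N^k$ is \emph{bad} if there are no $i<j$ with $x_i\leq x_j$ componentwise. We use the length function theorem for Dickson's Lemma in the following form \cite{FFSS11}; see also \cite[Sections~3.2.2 and~4.1.2]{Sch16}. There is a primitive recursive $\rho$ such that every bad sequence in $\N^k$ in which the entries of $x_i$ are at most $3^it$ has length at most $F_\omega(\rho(k+t))$.

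\begin{lemma}\label{lem:ack}
Over $\Z^2$, \LV\ has the finite-model property, and theoremhood is in Ackermann.
\end{lemma}
\begin{proof}
Run the selection with $S=\bigcup_eS_e$. We have $J_0\in S_1$. By Lemma~\ref{lem:meet} and induction, $H_s,J_s\in S_{3^s}$ for $s\geq1$. We turn the whole tree into a single bad sequence.

Fix a representation $H_s=\sum_i\Z c_ig_i$ as a member of $S_{3^s}$. Code a coefficient $c_i\neq0$ by $(1,0)$ followed by its exponents at the primes dividing $N$. Code $c_i=0$ by $(0,1)$ followed by as many zeros. Let $h_s$ be the concatenation of these $m$ codes. Then
\begin{equation}\label{eq:code}
h_s\leq h_{s'}\quad\text{implies}\quad H_s\supseteq H_{s'}.
\end{equation}
The \emph{block} of a node $s\geq1$ is $(s,j,n-j,h_s)$, where $j$ is the position in $\Sigma$ of the implication in its label. If $s$ has depth $d$, its \emph{address} is $(d,n-d)$, followed by the blocks of the $d$ non-root nodes on the path from the root to $s$, followed by $n-d$ blocks of zeros. All addresses lie in one space $\N^k$, with $k$ polynomial in the length of $\phi$. The entries of the address of $s$ are at most $3^s(n+N)$.

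Suppose that the address of $s$ is componentwise at most that of some $s'\neq s$. Then the two nodes have the same depth. At the first place where their paths differ, we find distinct siblings $u$ and $u'$ such that the block of $u$ is at most that of $u'$. Thus $u<u'$, their labels contain the same implication, and $H_u\supseteq H_{u'}$ by \eqref{eq:code}. This contradicts (T2).

So the addresses of the nodes $1,2,\dots$ form a bad sequence, and the length function theorem applies with $t=3(n+N)$. The selection stops with at most $b=1+F_\omega(\rho(k+t))$ nodes. By Lemma~\ref{lem:select}, $\phi$ fails in a disjunctive model with at most $b2^b$ states and with knowledge bases in $S_{3^b}$. By Fact~\ref{fact:check}, searching all such models takes time elementary in $b$ and the length of $\phi$. Computing $b$ and running this search stays within Ackermann \cite[Lemma~4.6 and Theorem~5.1]{Sch16}.
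\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:groups} and~\ref{thm:rings}]
The lower bounds follow from Lemma~\ref{lem:spec} together with Lemmas~\ref{lem:one}, \ref{lem:two}, and~\ref{lem:three}. The upper bounds in the decidable cases are Lemmas~\ref{lem:nexp} and~\ref{lem:ack}. Finally, $R$ is finitely presented, so the theorems of \LV\ are recursively enumerable.
\end{proof}

\begin{corollary}[Finite-model property]\label{cor:fmp}
\LV\ over $\Z^r$ is complete for finite disjunctive models if and only if $r\leq2$. For $r=2$, no primitive recursive function of the length of a non-theorem bounds the length of a shortest description of such a counter-model, with knowledge bases given by generators.
\end{corollary}
\begin{proof}
For $r\leq2$, we have seen that the selection stops (for $r=0$, take $S=L$). By Fact~\ref{fact:check}, a proposed finite counter-model can be checked in elementary time, for any $r$. Completeness for finite models with $r\geq3$ would therefore make the non-theorems recursively enumerable. A primitive recursive bound for $r=2$ would give a primitive recursive decision procedure. Both contradict Theorem~\ref{thm:groups}.
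\end{proof}

\begin{remark}[Adding PS4]\label{rem:ps4}
Theorems~\ref{thm:groups} and~\ref{thm:rings} also hold for \LV\ plus PS4. A model with a greatest state validates PS4. In particular lattice models do, so the lower bounds apply.

For the upper bounds, note that PS4 yields $\neg\psi\lor\neg\neg\psi$. As usual, finitely many extensions of a state in the canonical model then have a common extension. Run the selection in that model. Among the common extensions $w^*$ of all $w_s$ with $K(w^*)=\data$, choose one that satisfies as many formulas of $\Sigma$ as possible. Add $(w^*,\data)$ to $W'$ as its greatest state. An implication in $\Sigma$ that fails at $w^*$ has its antecedent true and its consequent false there, so the proof of Lemma~\ref{lem:select} still applies. It now suffices to search the disjunctive models with a greatest state.
\end{remark}

\section{Conclusion}
Over Abelian-group messages, the unconditional disjunction law can be added to LIiP without losing decidability exactly up to rank two, and in rank two every decision procedure is of non-primitive-recursive complexity. We leave open the classification in ranks one and two over infinite rings other than $\Z$, and the upper bounds when sums may be nested with encryption.

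The closest earlier work is \cite{Kra13}, to which the language, the calculus LIiP, and the schema IDP are due. We know of no earlier complexity bounds for \LV. Several of our tools come from elsewhere. Axioms that distribute an implication over a disjunction, and their canonical models, are familiar from the Kreisel--Putnam logic \cite{Gab70} and from inquisitive logics on an intuitionistic base \cite{Pun16,CIY20}. Our selection is a variant of selective filtration. Well-quasi-orders for decidability and unreliable machines for hardness have been used for relevance logic \cite{Urq99} and for expanding products of modal logics \cite{GKWZ06}. Multiplication by joins and meets goes back to von Staudt, and Urquhart used projective geometry to prove relevance logics undecidable \cite{Urq84}. Recently, tilings have been used to prove Medvedev's logic undecidable \cite{AK26,Paw26}. That logic is defined semantically, by finite Boolean lattices without their top. For the axiomatic logic studied here, Boolean lattices of knowledge bases give a decidable problem, and undecidability comes from the linear structure of the messages.

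\begin{thebibliography}{GKWZ06}
\bibitem[AK26]{AK26} R.N. Almeida and S.B. Knudstorp. Medvedev logic is undecidable. arXiv:2609.13359, 2026.
\bibitem[BGG97]{BGG97} E.~B\"orger, E.~Gr\"adel, and Y.~Gurevich. \emph{The Classical Decision Problem}. Springer, 1997.
\bibitem[CIY20]{CIY20} I.~Ciardelli, R.~Iemhoff, and F.~Yang. Questions and dependency in intuitionistic logic. \emph{Notre Dame Journal of Formal Logic}, 61(1), 2020.
\bibitem[DLLT08]{DLLT08} S.~Delaune, P.~Lafourcade, D.~Lugiez, and R.~Treinen. Symbolic protocol analysis for monoidal equational theories. \emph{Information and Computation}, 206, 2008.
\bibitem[FFSS11]{FFSS11} D.~Figueira, S.~Figueira, S.~Schmitz, and Ph.~Schnoebelen. Ackermannian and primitive-recursive bounds with Dickson's Lemma. In \emph{Proceedings of LICS}, 2011.
\bibitem[Gab70]{Gab70} D.M. Gabbay. The decidability of the Kreisel--Putnam system. \emph{The Journal of Symbolic Logic}, 35, 1970.
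\bibitem[GKWZ06]{GKWZ06} D.~Gabelaia, A.~Kurucz, F.~Wolter, and M.~Zakharyaschev. Non-primitive recursive decidability of products of modal logics with expanding domains. \emph{Annals of Pure and Applied Logic}, 142, 2006.
\bibitem[KB79]{KB79} R.~Kannan and A.~Bachem. Polynomial algorithms for computing the Smith and Hermite normal forms of an integer matrix. \emph{SIAM Journal on Computing}, 8(4), 1979.
\bibitem[Kra13]{Kra13} S.~Kramer. Logic of intuitionistic interactive proofs (formal theory of perfect knowledge transfer). arXiv:1309.1328, 2013.
\bibitem[KT06]{KT06} S.~Keel and J.~Tevelev. Geometry of Chow quotients of Grassmannians. \emph{Duke Mathematical Journal}, 134(2), 2006.
\bibitem[Paw26]{Paw26} P.~Pawlowski. Medvedev logic is not decidable. It is $\Pi^0_1$-complete. Who would have guessed? arXiv:2609.11576, 2026.
\bibitem[PRA01]{PRA01} G.~Peterson, J.~Reif, and S.~Azhar. Lower bounds for multiplayer noncooperative games of incomplete information. \emph{Computers \& Mathematics with Applications}, 41, 2001.
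\bibitem[Pun16]{Pun16} V.~Pun\v{c}och\'a\v{r}. A generalization of inquisitive semantics. \emph{Journal of Philosophical Logic}, 45, 2016.
\bibitem[Sch10]{Sch10} Ph.~Schnoebelen. Revisiting Ackermann-hardness for lossy counter machines and reset Petri nets. In \emph{Proceedings of MFCS}, volume 6281 of \emph{LNCS}. Springer, 2010.
\bibitem[Sch16]{Sch16} S.~Schmitz. Complexity hierarchies beyond Elementary. \emph{ACM Transactions on Computation Theory}, 8(1), 2016. arXiv:1312.5686.
\bibitem[Sta79]{Sta79} R.~Statman. Intuitionistic propositional logic is polynomial-space complete. \emph{Theoretical Computer Science}, 9, 1979.
\bibitem[TGD10]{TGD10} A.~Tiu, R.~Gor\'e, and J.~Dawson. A proof theoretic analysis of intruder theories. \emph{Logical Methods in Computer Science}, 6(3), 2010.
\bibitem[Urq84]{Urq84} A.~Urquhart. The undecidability of entailment and relevant implication. \emph{The Journal of Symbolic Logic}, 49(4), 1984.
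\bibitem[Urq99]{Urq99} A.~Urquhart. The complexity of decision procedures in relevance logic II. \emph{The Journal of Symbolic Logic}, 64(4), 1999.
\end{thebibliography}

\appendix
\section{Remaining proof}\label{app}
\begin{proof}[Proof of Proposition~\ref{prop:pspace}]
Every intuitionistic Kripke model becomes a model when $K$ is constantly $\data$. So LIiP is conservative over IL, and it is PSPACE-hard by \cite{Sta79}.

For the upper bound, we adapt the usual depth-first search for IL. Eliminate the modalities from $\phi$ by Lemma~\ref{lem:collapse}. Let $M_0$ be the tuple of $\CM$ and all messages in $\phi$. Let $\Sigma$ be the set of subformulas of $\phi$ and $\neg\neg\kn M_0$. For $t\subseteq\Sigma$, put $\kappa(t)=\sum_{\kn M\in t}\gen{M}$. Call $t$ a \emph{type} if
\begin{itemize}
\item it omits $\bot$, respects the truth tables of $\land$ and $\lor$, and is closed under \emph{modus ponens}; and
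\item it contains every $\kn M\in\Sigma$ with $\gen{M}\subseteq\kappa(t)$.
\end{itemize}
Recursively, call a type $t$ \emph{good} if every $\psi\to\chi\in\Sigma\setminus t$ has a witness $t'$ with $\psi\in t'$ and $\chi\notin t'$, where $t'$ is $t$ itself or a good type properly containing $t$. The recursion has depth at most $|\Sigma|$, so goodness is decidable in polynomial space.

We claim that $\phi$ is a non-theorem if and only if some good type contains $\neg\neg\kn M_0$ and omits $\phi$. The formulas of $\Sigma$ that are true at a state of a model form a good type, by induction on the number of false ones. This proves one direction.

For the other, let $t$ be such a type, and order the good types containing $t$ by inclusion. Let a variable hold at $t'$ when it belongs to $t'$. Put $K(t')=\data$ if $\kn M_0\in t'$, and $K(t')=\kappa(t')$ otherwise. Then $K$ is monotone, and for $\kn M\in\Sigma$ we have $\kn M\in t'$ if and only if $\gen{M}\subseteq K(t')$. By induction, truth coincides with membership for all formulas of $\Sigma$. Since $\neg\neg\kn M_0\in t$, every state has an extension with knowledge base $\data$. So this is a model, and $\phi$ fails at $t$.
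\end{proof}
\end{document}
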